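# The Complexity of the Exponential Mechanism for Rank Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

The exponential mechanism privately aggregates $n$ rankings of $m$ items by drawing a ranking whose probability decays exponentially with its Kendall tau distance to the input. Hay, Elagina and Miklau suggested that this distribution might be easy to sample, because the optimal ranking is often easy to find. We show that easy optimization is not enough. Unless NP = RP, there is no polynomial-time approximate sampler even when the majority relation is transitive, so that the optimum is found by sorting. In particular, positively biased permutations are NP-hard to sample.

We also determine what the cost of sampling does depend on. For privacy parameter $\epsilon\le1$, let $\lambda=\epsilon n/\binom m2$. Let $\gamma$ be the smallest majority margin, as a fraction of $n$, if the majority relation is transitive, and $0$ otherwise. Put $\chi=\min\{m,\lambda m,1/\gamma,1/(\gamma\lambda)\}$. We give a sampler with exponentially small pointwise relative error that runs on every database in time $\exp(O((1+\chi)\log^7m))\,\mathrm{poly}(n)$. Under the randomized exponential time hypothesis, the exponent is optimal up to polylogarithmic factors once $\chi\ge\log^2(mn)$.

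## 1 Introduction

Rank aggregation combines the preferences of many voters into one ranking. The standard objective, due to Kemeny, is the number of pairwise disagreements with the voters. When preferences are sensitive, the most direct private version of Kemeny's rule is the exponential mechanism [21], which replaces minimization by sampling.

Hay, Elagina and Miklau [16] introduced this algorithm under the name P-SAMPLE. They showed that $O(m\log m/\epsilon)$ voters suffice for any constant normalized error. Their rejection sampler takes exponential time in the worst case, and later work has treated the mechanism as an inefficient benchmark [1, 17].

Hay et al. had a reason to expect better. Kemeny aggregation is NP-hard [10], but it is usually easy in practice, and they suggested that the same might hold for sampling. The clearest test is a database with a transitive majority relation. There the optimal ranking agrees with the majority on every pair.

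The same distributions are known in probability as *positively biased permutations*. The natural Markov chain for them mixes rapidly if the biases are bounded away from zero [14] or are monotone [15]. It can mix slowly in general [4], but that leaves open whether a different algorithm always works.

We answer this question negatively, and we identify the complexity of the mechanism in terms of two quantities that Hay et al. discuss informally. One is the *signal* $\epsilon n$. The other is the *agreement* $\gamma$ among the voters. The exponent $\chi$ defined in the abstract rises with the signal, levels off, and, if $\gamma>0$, falls again:

| Signal $\epsilon n$ (up to constants) | Exponent $\chi$ (up to constants) |
|---|---|
| below $\min\{m^2,m/\gamma\}$ | $\epsilon n/m$ |
| intermediate | $\min\{m,1/\gamma\}$ |
| above $\max\{m^2,m/\gamma\}$ | $m^2/(\gamma\epsilon n)$ |

We make the following contributions:

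- We prove that sampling is NP-hard on databases with a strict, transitive majority relation, already with $n=m^{1+a}$ voters for any fixed $a>0$ and $\epsilon\in(0,1]$. More generally, one sample solves a hard problem of size $\Omega(\chi)$ (Theorem 5.1).
- We give a sampler that runs in time $\exp(O((1+\chi)\log^7m))\,\mathrm{poly}(n)$ and whose output satisfies pure differential privacy (Theorem 4.1). It is quasi-polynomial on *every* database at the sample size of [16]. It is also quasi-polynomial at *every* signal if some ranking is supported on each pair by, say, 51% of the voters.
- We show that counting linear extensions, which has a polynomial-time approximation scheme [11], becomes NP-hard to approximate within an exponential factor if the precedence constraints are softened by any fixed amount (Corollary 6.2).

Section 2 gives definitions and standard tools. Section 3 develops a counting algorithm for spin systems, and Section 4 turns it into the sampler. Section 5 proves the lower bound, and Section 6 derives consequences. Sections 7 and 8 discuss related work and open problems.

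## 2 Background

This section defines the distribution and its parameters, and states the earlier results that we use.

**2.1 Rankings and the exponential mechanism** The items are $1,\dots,m$, with $m\ge2$. A ranking $\sigma$ gives item $i$ a position $\sigma(i)\in\{1,\dots,m\}$. A database $\mathrm T$ consists of $n$ rankings, and $C_{ij}$ of them place $i$ before $j$. The Kendall tau distance counts the pairs that two rankings order differently. We write $\overline{\mathbf K}(\sigma,\mathrm T)$ for the average distance from $\sigma$ to the rankings in $\mathrm T$.

An algorithm is $\epsilon$-differentially private if adding or removing one ranking changes the probability of each output by a factor of at most $e^\epsilon$. We assume $0<\epsilon\le1$.

DEFINITION 1. (P-SAMPLE [16]) *Let $\lambda=\epsilon n/\binom m2$.* P-SAMPLE *outputs $\sigma$ with probability $\mu_{\mathrm T}(\sigma)\propto\exp(-\lambda\overline{\mathbf K}(\sigma,\mathrm T))$.*

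P-SAMPLE is $\epsilon$-differentially private [16]. Put $w_{ij}=\lambda(C_{ij}-C_{ji})/n$. Then $\mu_{\mathrm T}(\sigma)=\mathrm{wt}(\sigma)/Z$, where

$$\mathrm{wt}(\sigma)=\exp\Big(-\sum_{i<j}w_{ij}\mathbf 1[\sigma(i)>\sigma(j)]\Big),\qquad Z=\sum_\sigma\mathrm{wt}(\sigma).$$

A distribution of this form is *positively biased* if $w_{ij}\ge0$ for all $i<j$.

**2.2 Agreement and difficulty**

DEFINITION 2. (AGREEMENT) *A database has agreement $\gamma>0$ if its items can be numbered so that $C_{ij}-C_{ji}\ge\gamma n$ for all $i<j$. Every database has agreement $0$.*

If the agreement is positive, this numbering is the unique Kemeny optimal ranking. It is found by sorting the items by their number of pairwise wins.

DEFINITION 3. (DIFFICULTY) *With the convention $1/0=\infty$,*
$$\chi=\min\{1,\lambda\}\cdot\min\{m,1/(\gamma\lambda)\}=\min\{m,\lambda m,1/\gamma,1/(\gamma\lambda)\}.$$

**2.3 Standard tools** Our running times count arithmetic operations, including exponentials. We use freely that taking medians amplifies the success probability of an estimator.

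The first tool is due to Sinclair and Jerrum. We recall its proof because we need a weighted version with a randomized oracle.

LEMMA 2.1. (BOOSTING [24]) *Consider a rooted tree with at most $Q$ children per node and all leaves at depth $h$. The leaves have computable positive weights, and $Z(v)$ is the total weight of the leaves below $v$. Suppose an oracle estimates any $Z(v)$ within a factor $c$ with probability $3/4$. With $\mathrm{poly}(h,Q,c,\log(1/\delta))$ calls and operations, one can sample a leaf in proportion to its weight, within total variation distance $\delta$. One can also estimate $Z(\mathrm{root})$ within a factor $2$ with probability $1-\delta$.*

*Proof.* Amplify each estimate and store it on first use. Up to a small fraction of the error $\delta$, we may then assume that all estimates $\hat Z(v)$ are within a factor $c$. Use exact values at the leaves. Run the lazy random walk in which the edge above $v$ has weight $\hat Z(v)$.

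The subtree of $v$ has total degree at most $2hc^2\hat Z(v)$. A set avoiding the root is covered by the subtrees below the edges that enter it from above. Hence the conductance is at least $1/(4hc^2)$. The root and the set of leaves each have stationary mass at least $1/(2hc^2)$. By Cheeger's inequality, the walk from the root mixes in $\mathrm{poly}(h,c)\log(1/\delta)$ steps.

Conditioned on being at a leaf, the stationary law is the required one. The ratio of the leaf mass to the root mass is $Z(\mathrm{root})$ divided by the known degree of the root, and it can be estimated by sampling. ∎

LEMMA 2.2. (NEMIROVSKI'S INEQUALITY [9]) *For independent mean-zero vectors $V_1,\dots,V_R$ in $\mathbb R^Q$ with $Q\ge3$, we have $\mathbb E\|\sum_\rho V_\rho\|_\infty^2\le2e\ln Q\sum_\rho\mathbb E\|V_\rho\|_\infty^2$.*

Let $\alpha(G)$ be the independence number of a graph $G$. We write ETH and Gap-ETH for the randomized exponential time hypothesis [18] and its gap version for sparse formulas [8].

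LEMMA 2.3. (GAP INDEPENDENT SET) *There are constants $d\ge1$, $\xi\in(0,1)$ and $C_0$ for which the following problem is NP-hard: given a $k$-vertex graph $G$ of maximum degree at most $d$, estimate $\alpha(G)$ within $\xi k$. It has no randomized algorithm running in time $\exp(O(k/\log^{C_0}k))$ under ETH, or in time $\exp(o(k))$ under Gap-ETH.*

This is the standard combination of sparsification [18], Dinur's quasi-linear PCP [7], and the linear-size reductions of [22].

## 3 Approximate Counting for Spin Systems

We will represent a ranking by giving each item a numerical position. This section treats the resulting kind of model in general.

**3.1 Range and strength**

DEFINITION 4. (SPIN SYSTEM) *A spin system has at most $m$ sites, which are consecutive integers. Site $i$ has a nonempty domain $I_i$ of at most $m^3$ values and a field $f_i:I_i\to\mathbb R$. Writing $z_i=(i,x_i)$, an assignment $x$ has weight*
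$$\exp\Big(-\sum_if_i(x_i)-\sum_{i<j}F(z_i,z_j)\Big),$$
*where $F$ is a given symmetric kernel on site-value pairs.*

- *$F$ has range $\Delta\ge1$ if $F((i,y),(j,y'))$ does not depend on $y,y'$ whenever $|i-j|>\Delta$.*
- *$F$ has strength $\theta>0$ if $F(z,z')=\theta\,\mathbb E[a(z)b(z')]$ for all $z,z'$, where $(a,b)$ is a random pair of $\{-1,0,1\}$-valued functions that we can sample.*

In this section $Z$ denotes the total weight and $\mu$ the normalized distribution.

THEOREM 3.1. *For a spin system of range $\Delta$ and strength $\theta$, one can estimate $Z$ within a factor $2$, with probability $3/4$, using $\exp(O((1+\theta\Delta)\log^4m))$ operations and samples of $(a,b)$.*

The algorithm assigns the sites near the middle by importance sampling and recurses on the two sides. The main task is to find a good proposal distribution.

**3.2 A sequential proposal** We assign random sets of sites of doubling density. The sites already assigned give an estimate of the interaction felt by the next ones. On its own, this estimate would give a bound quadratic in $\theta\Delta$. We make the bound linear by *guessing* a few random projections of the estimation error.

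Let $\Lambda=\lceil\log_2m\rceil$. For $0\le t\le\Lambda$, let $p_t=2^{t-\Lambda}$, and let $J_t$ be the set of sites within distance $(\Lambda-t+1)\Delta$ of the middle site. Put $R=\lceil\theta|J_0|\rceil$, so that $R=O((1+\theta\Delta)\log m)$.

A *seed* $\zeta$ consists of the following independent choices:

- a level $\ell(j)\in\{0,\dots,\Lambda\}$ for each site $j$, with $\Pr[\ell(j)\le t]=p_t$;
- a copy $(a_{t\rho},b_{t\rho})$ of $(a,b)$ for each $1\le t\le\Lambda$ and $1\le\rho\le R$.

Let $X_t=\{j\in J_t:\ell(j)=t\}$ and $X=\bigcup_tX_t$. The sets $J_t$ shrink as $t$ grows, so $X\supseteq J_\Lambda$.

DEFINITION 5. (SEQUENTIAL PROPOSAL) *Given $\zeta$, the distribution $\nu_\zeta$ on assignments to $X$ is generated as follows. Draw independent uniform integer guesses $g_{t\rho}\in[-2m^2,2m^2]$. Assign the sites of $X_0$ uniformly. For $t=1,\dots,\Lambda$, set*
$$h_t(z)=\frac1{p_{t-1}}\sum_{j\in J_{t-1}:\ \ell(j)<t}F(z,z_j)+\frac\theta R\sum_{\rho=1}^Ra_{t\rho}(z)\,g_{t\rho},$$
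*and assign each $i\in X_t$ independently from the distribution $\hat\pi_i(y)\propto\exp(-f_i(y)-h_t(i,y))$.*

The first sum involves only sites that have already been assigned. Let $\mu_X$ denote the marginal of $\mu$ on $X$.

LEMMA 3.1. *For some $\Gamma=O((1+\theta\Delta)\log^3m)$, we have $\mathbb E_\zeta\,\mathrm{KL}(\mu_X\|\nu_\zeta)\le\Gamma$, and $\nu_\zeta$ can be evaluated in time $e^{O(\Gamma)}$.*

*Proof.* There are $\mathcal G=(4m^2+1)^{R\Lambda}$ guess vectors, and $\ln\mathcal G=O(R\Lambda\log m)$. Enumerating them evaluates $\nu_\zeta$.

For a full assignment $x$, define the *correct* guesses by
$$g_{t\rho}=\sum_{j\in J_{t-1}}c_{tj}\,b_{t\rho}(z_j),\qquad c_{tj}=1-\frac{\mathbf 1[\ell(j)<t]}{p_{t-1}}.$$
These are integers in the allowed interval. From now on, $\hat\pi_i$ is computed from $x$ and its correct guesses, and is uniform for $i\in X_0$. Then
$$\nu_\zeta(x_X)\ge\mathcal G^{-1}\prod_{i\in X}\hat\pi_i(x_i).$$

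Let $\pi_i$ be the conditional law under $\mu$ of site $i$ given the values $x_{-i}$ of all other sites. The chain rule gives the entropy bound $H(x_X)\ge\sum_{i\in X}H(x_i\mid x_{-i})$. Therefore
$$\mathrm{KL}(\mu_X\|\nu_\zeta)\le\ln\mathcal G+\mathbb E_{x\sim\mu}\sum_{i\in X}\ln\frac{\pi_i(x_i)}{\hat\pi_i(x_i)}.\tag{1}$$

We fix $x$ and bound the expectation of the sum over $\zeta$. The set $X_0$ contributes at most $3\ln m$, because $\mathbb E|X_0|\le1$.

Let $t\ge1$, and condition on levels for which $i\in X_t$. The mean of $\theta a_{t\rho}(z)g_{t\rho}$ is then $\sum_{j\in J_{t-1}}c_{tj}F(z,z_j)$. Hence
$$h_t(i,y)=\sum_{j\in J_{t-1}}F((i,y),z_j)+\eta(y),$$
where the vector $\eta$ is a sum of $R$ independent mean-zero vectors.

Sites outside $J_{t-1}$ are more than $\Delta$ away from $i$, so they do not affect $\pi_i$. It follows that
$$\hat\pi_i(y)\propto\pi_i(y)\exp\big(-F((i,y),z_i)-\eta(y)\big).$$
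Using $|F|\le\theta$ and Hoeffding's lemma,
$$\ln\frac{\pi_i(x_i)}{\hat\pi_i(x_i)}\le2\theta+\eta(x_i)+\ln\mathbb E_{\pi_i}e^{-\eta}\le2\theta+\eta(x_i)-\mathbb E_{\pi_i}\eta+\tfrac12\|\eta\|_\infty^2.$$

The two terms linear in $\eta$ have mean zero. Each summand of $\eta$ has norm at most $(\theta/R)(|g_{t\rho}|+\mathbb E|g_{t\rho}|)$. So Lemma 2.2 gives
$$\mathbb E\|\eta\|_\infty^2=O(\log m)\,\theta^2\,\mathbb E[g_{t1}^2]/R.$$

Now average over the other levels, still conditioning on $\ell(i)=t$. We have $c_{ti}=1$. The other $c_{tj}$ are independent, with mean zero and variance at most $1/p_{t-1}$. Thus $\mathbb E[g_{t1}^2]\le|J_0|/p_{t-1}$.

Since $\Pr[\ell(i)=t]=p_{t-1}$, the quadratic terms of round $t$ have total expectation
$$O(\log m)\,\theta^2|J_0|^2/R=O(R\log m).$$
The terms $2\theta$ contribute at most $2\theta|J_0|\le2R$ over all rounds. So (1) has expectation $O(R\Lambda\log m)$, as claimed. ∎

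**3.3 Divide and conquer**

*Proof of Theorem 3.1.* Let $Z(x_X)$ be the total weight of the assignments extending $x_X$. Draw $\zeta$, then draw $x_X\sim\nu_\zeta$, and put $Y=Z(x_X)/\nu_\zeta(x_X)$.

The likelihood ratio $L=Y/Z$ satisfies $\mathbb EL=1$ and $\mathbb E[L\ln L]\le\Gamma$. Let $M=e^{2\Gamma+2}$. Since $L\ln L\ge-1$, we have $\mathbb E[L\mathbf 1_{L>M}]\le1/2$. Therefore $L\mathbf 1_{L\le M}$ has mean at least $1/2$ and variance at most $M$. By the inequalities of Chebyshev and Markov, the average of $\lceil160M\rceil$ copies of $Y$ lies in $[Z/4,10Z]$ with probability at least $0.8$.

Sites on opposite sides of $J_\Lambda$ are more than $\Delta$ apart. So $Z(x_X)$ is a known factor times the total weights of two spin systems, each with at most half as many sites. In these systems, assigned sites have singleton domains and interactions with $J_\Lambda$ are absorbed into the fields. Range and strength are unchanged.

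Estimate both total weights recursively within a factor $2$, amplifying so that all the calls succeed together with probability $0.95$. This estimates $Z$ within a factor $40$ with probability $3/4$.

The same procedure applies after any initial segment of sites has been assigned. Lemma 2.1, applied to the tree of such partial assignments, improves the factor from $40$ back to $2$. Each of the $O(\log m)$ levels of recursion multiplies the work by $e^{O(\Gamma)}$. Systems with at most one site are summed directly. ∎

## 4 Sampling from the Exponential Mechanism

We now reduce rankings to spin systems. In Sections 4.1 and 4.2, $\lambda>0$ is arbitrary, and
$$W=\min\{m,\lceil\ln(4m^2)/(\gamma\lambda)\rceil\}.$$
If $\gamma>0$, the items are numbered as in Definition 2.

**4.1 Agreement localizes the items** Call $\sigma$ *local* if $|\sigma(i)-i|\le W$ for all $i$. The next lemma is a static form of the comparison with the exclusion process used in [3, 14].

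LEMMA 4.1. *The local rankings have total weight at least $Z/2$.*

*Proof.* We may assume $W<m$, so $\gamma>0$. Fix $t$. Call items $1,\dots,t$ small and the others large, and condition on the order within each class.

The interleaving of the classes is described by a Young diagram $D$ in a $t\times(m-t)$ rectangle. It contains cell $(a,b)$ if the $a$-th small item from the end follows the $b$-th large item. Each cell present contributes a factor of at most $q=e^{-\gamma\lambda}$ to the weight. So the law of $D$ is the law proportional to $q^{|D|}$, reweighted by a decreasing function.

The weight $q^{|D|}$ is log-modular on the distributive lattice of diagrams. By the FKG inequality [13], the reweighting can only lower the probability of an increasing event.

Deleting the first row is an at most $m$-to-one map. If that row is longer than $W$, deletion multiplies $q^{|D|}$ by at least $q^{-W}$. So the first row is longer than $W$ with probability at most $mq^W$. The same holds for the first column.

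If $\sigma(i)>i+W$, the first row is longer than $W$ for $t=i$. If $\sigma(i)<i-W$, the first column is longer than $W$ for $t=i-1$. The total probability is at most $2m^2q^W\le1/2$. ∎

**4.2 From rankings to spins** Sorting independent random positions produces a random ranking. However, order statistics drift by about $\sqrt m$ ranks, which may far exceed $W$. We suppress the drift with a penalty that is symmetric in the items and so has almost no effect on the ranking.

PROPOSITION 4.1. *One can estimate $Z$ within a factor $16$, with probability $3/4$, in time $\exp(O((1+\chi)\log^7m))\,\mathrm{poly}(n)$.*

*Proof.* Suppose first that $\lambda\ge1$, so that $W=O((1+\chi)\log m)$. The set of the first $t$ items of a local ranking contains all items up to $t-W$ and none beyond $t+W$. There are at most $4^W$ such sets for each $t$. Dynamic programming over them computes the total weight of the local rankings, and Lemma 4.1 applies.

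Now suppose that $\lambda<1$, so that $\lambda W=O((1+\chi)\log m)$.

*Positions.* For $x\in\{1,\dots,m^3\}^m$, let $\sigma_x$ sort the items by the key $mx_i+i$. The *checkpoints* are $m$ and the multiples of $W$ in $[0,m)$. For a checkpoint $c$, put
$$S_c=|\{i:x_i\le cm^2\}|-c.$$
Note that $S_0=S_m=0$. Consecutive checkpoints at distance $l$ enclose a *bucket* of $lm^2$ values. For uniform $x$, the bucket counts are multinomial and determine $S$.

Suppose a bucket holds $u$ items. The number of ways to give them values that realize a prescribed order is between $\binom{lm^2}u$ and $\binom{lm^2+u-1}u$. The quantities $\binom u2/(lm^2)$ sum to at most $1/2$ over all buckets. Hence, for every $\sigma$ and every possible $S$,
$$\frac1{2\,m!}\le\Pr[\sigma_x=\sigma\mid S]\le\frac2{m!}.\tag{2}$$

*The penalty.* Let $\psi=\ln(4m^2)/W$ and $\Psi=\exp(-\psi\sum_cS_c^2)$. The mean $\Xi=\mathbb E\Psi$ is computable in polynomial time by dynamic programming over the buckets. We claim that
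$$\mathbb E\big[\Psi\cdot\mathbf 1[\max_c|S_c|<W]\big]\ge\Xi/2.\tag{3}$$

If $\max_cS_c\ge W$, take the first maximal run of checkpoints attaining the maximum, and lower $S$ by one along it. This moves one item from a bucket above its mean count to a bucket below its mean count. The multinomial probability does not decrease, and $\Psi$ grows by a factor of at least $e^{\psi W}=4m^2$. The map is at most $m^2$-to-one, so these $S$ contribute at most $\Xi/4$. The case $\min_cS_c\le-W$ is symmetric, which proves (3).

*Truncation.* Let $I_i$ be the set of values $y$ with $|y/m^2-i|\le3W$, and put
$$Z'=\sum_{x\in\prod_iI_i}\Psi(x)\,\mathrm{wt}(\sigma_x).$$
If $c<x_i/m^2\le c'$ for consecutive checkpoints, then $c+S_c<\sigma_x(i)\le c'+S_{c'}$. So if $\sigma_x$ is local and $\max_c|S_c|<W$, then $x_i\in I_i$ for every $i$. By Lemma 4.1, (2) and (3),
$$Z/8\le\frac{m!\,Z'}{m^{3m}\,\Xi}\le2Z.\tag{4}$$

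*The spin system.* Write $S_c=\sum_i\phi_c(i,x_i)$, where $\phi_c(i,y)=\mathbf 1[y\le cm^2]-\mathbf 1[i\le c]$. Up to a known factor, $Z'$ is the total weight of a spin system with fields $f_i(y)=\psi\sum_c\phi_c(i,y)^2$ and kernel
$$F((i,y),(j,y'))=\frac\lambda2\,\mathbb E_{\tau\in\mathrm T}\big[\mathrm{sgn}(\tau(j)-\tau(i))\big]\,\mathrm{sgn}(my+i-my'-j)+2\psi\sum_c\phi_c(i,y)\phi_c(j,y').$$

For $y\in I_i$, the value $\phi_c(i,y)$ vanishes unless $|c-i|\le3W$. Also, $I_i$ and $I_j$ are disjoint intervals when $|i-j|>6W$. So the range is $\Delta=6W$.

To bound the strength, we apply that notion to non-symmetric kernels too. Strengths add under sums, multiply under products, and are preserved by averaging and negation. An equality test on labels has strength $1$, by giving each label an independent random sign. For $l$-bit integers, with bits read from the most significant,
$$\mathrm{sgn}(u-v)=\sum_{t=1}^l\mathbf 1[\text{the first }t-1\text{ bits agree}]\,(u_t-v_t),$$
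so this kernel has strength $2l$. The first term of $F$ therefore has strength $O(\lambda\log^2m)$.

For the second term, note that $\phi_m=0$, and group the other checkpoints by $c/W$ modulo $7$. Within a group, at most one $\phi_c(z)$ is nonzero for each $z$. Taking $a=b=\sum_c\pm\phi_c$ with independent signs shows that each group has strength $1$. So the second term has strength $14\psi$.

Altogether $\theta\Delta=O(\lambda W\log^2m+\log m)=O((1+\chi)\log^3m)$. Theorem 3.1 and (4) finish the proof. ∎

**4.3 The private sampler** Hay et al. point out that an approximate sampler may fail to be private. We therefore bound the error pointwise.

THEOREM 4.1. *There is an algorithm that, given any database $\mathrm T$, $\epsilon\in(0,1]$ and $\delta\in(0,1/2)$, outputs each ranking $\sigma$ with probability between $e^{-\delta}\mu_{\mathrm T}(\sigma)$ and $e^\delta\mu_{\mathrm T}(\sigma)$. Its output is $(\epsilon+2\delta)$-differentially private. On databases with agreement $\gamma\ge0$, its running time is at most*
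$$\exp\big(O((1+\chi)\log^7m)\big)\cdot\mathrm{poly}(n,\log(1/\delta)).$$

*Proof.* Compute the largest agreement of $\mathrm T$. Consider the tree whose nodes are prefixes of rankings. The weight below a prefix is a known factor times the value of $Z$ for the remaining items. Restricting to those items, with $\lambda$ held fixed, preserves the agreement and does not increase $\chi$. So Proposition 4.1 provides the oracle for Lemma 2.1.

Every ranking has $\mu_{\mathrm T}(\sigma)\ge e^{-\epsilon n}/m!$. Sampling within total variation distance $\delta e^{-\epsilon n}/(2\,m!)$ therefore gives the pointwise bound. Privacy follows from that of P-SAMPLE. ∎

The privacy guarantee covers the output only. The running time depends on the database.

## 5 Hardness with a Transitive Majority

In this section $d$ and $\xi$ are the constants of Lemma 2.3.

THEOREM 5.1. *There are constants $c>0$ and $k_0$ with the following property. Let $m$, $n$, $\epsilon\in(0,1]$ and $\gamma\in[0,1]$ be given, and let $G$ be a graph of maximum degree at most $d$ on $k$ vertices, where $k_0\le k\le c\chi$. In time $\mathrm{poly}(m,n)$ one can construct a database $\mathrm T$ of $n$ rankings of $m$ items, with agreement greater than $\gamma$, such that one sample from $\mu_{\mathrm T}$ yields, in polynomial time and with probability $0.95$, an estimate of $\alpha(G)$ within $\xi k$.*

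With a transitive majority, all pairwise preferences can be satisfied at once, so any conflict must come from entropy. We use two long chains of blocks, called *rulers*, with no preferences between them. Almost all interleavings of the rulers line them up side by side.

An item can then be asked to follow a late block of the first ruler and to precede an early block of the second. These demands create no cycle. But meeting both requires pulling the rulers apart, which is exponentially unlikely. The item must choose, and its choice encodes a Boolean variable.

**5.1 An acyclic digraph** Fix $w_0$, and let $0<w\le w_0$. Put
$$r=10(d+1),\quad L=2\ln r+3d+2,\quad s=\lceil L/(\xi w)\rceil,\quad N=\lceil2rLwks^2\rceil.$$
Thus $ws\ge L/\xi\ge1$.

Properly color $G$ with colors $\mathrm{col}(v)\in\{0,\dots,d\}$, and orient each edge from its higher color to its lower color. For $z\in\{0,1\}$, put $t(v,z)=z(d+1)+\mathrm{col}(v)$. For an oriented edge $u\to v$, the numbers $t(u,z_u)$ and $t(v,z_v)$ are distinct, and
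$$t(u,z_u)<t(v,z_v)\iff(z_u,z_v)=(0,1).\tag{5}$$
Finally, put $\kappa_{v,0}=d+\mathrm{indeg}(v)$ and $\kappa_{v,1}=d+1$.

DEFINITION 6. (THE DIGRAPH $H$) *The items of $H$ form two rulers $A_0,\dots,A_{r-1}$ and $B_0,\dots,B_{r-1}$, whose blocks have size $N$, and a cluster $X_v$ of size $s$ for each vertex $v$. There are three kinds of arcs.*

- *Ruler arcs: all arcs from $A_j$ to $A_{j'}$, and from $B_j$ to $B_{j'}$, for $j<j'$.*
- *Cluster arcs: all arcs from $X_u$ to $X_v$, for each oriented edge $u\to v$.*
- *Guard arcs: for each $v$ and $z$, with $t=t(v,z)$, choose $\kappa_{v,z}s$ guards in $A_{5t+1}$ and as many in $B_{5t+3}$. Add all arcs from the former to $X_v$ and from $X_v$ to the latter. No item is chosen as a guard twice.*

There are enough guards because $N\ge2dks$. The digraph is acyclic: list the first ruler, then the clusters by decreasing color, then the second ruler. It has $m_0=ks+2rN$ items.

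Let $D(\sigma)$ count the arcs that $\sigma$ *violates* by placing the head before the tail. Let $Z_H=\sum_\sigma e^{-wD(\sigma)}$ and $\mu_H(\sigma)=e^{-wD(\sigma)}/Z_H$.

For $z\in\{0,1\}^{V(G)}$, define
$$\Phi(z)=\sum_{u\to v}\mathbf 1[(z_u,z_v)\ne(0,1)]+\sum_v\kappa_{v,1-z_v}=|E|+(d+1)k+\sum_{uv\in E}z_uz_v-\sum_vz_v.$$
Its minimum is $\Phi^*=|E|+(d+1)k-\alpha(G)\le3dk$.

**5.2 The number of violated arcs** The minimum of $D$ is zero, but its typical value reveals $\Phi^*$.

PROPOSITION 5.1. *There are $C\ge1$ and $k_1$, depending only on $w_0$, such that the following hold for $k\ge k_1$.*

1. *$m_0\le Cks$ and $s\le C/w$.*
2. *With probability at least $1-Ce^{-ks}$ under $\mu_H$, we have $\Phi^*-1\le D/s^2\le\Phi^*+\xi k$.*
3. *An estimate of $Z_H$ within a factor $e^{ks}$ determines $\Phi^*$ within $\xi k$.*

*Proof.* Part 1 follows from $ws\le L/\xi+w_0$.

For the other parts, give the items independent uniform positions in $[0,r)$, and let $\mathbb E$ denote expectation over these positions. Then $Y=\mathbb Ee^{-wD}$ equals $Z_H/m_0!$. Let $\mathbb P$ be the law of the positions reweighted by $e^{-wD}/Y$. Under $\mathbb P$, the induced ranking has law $\mu_H$. We call the interval $[5t,5t+5)$ *zone* $t$.

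*A lower bound on $Y$.* Let $z$ minimize $\Phi$. Place $A_j$ and $B_j$ in $[j,j+1)$. Place $X_v$ in $[5t+2,5t+3)$, where $t=t(v,z_v)$.

No ruler arc is violated. By (5), the arcs from $X_u$ to $X_v$ are violated exactly when $(z_u,z_v)\ne(0,1)$. Each item of $X_v$ violates exactly $\kappa_{v,1-z_v}s$ guard arcs, all belonging to its other zone. Hence $D=s^2\Phi^*$ on this event, and
$$Y\ge r^{-m_0}e^{-ws^2\Phi^*}.\tag{6}$$

*The entropy of the rulers.* Let $D_A$ and $D_B$ count the violated arcs inside each ruler. Reading the block indices of the first ruler in order of position gives a uniformly random word with $N$ copies of each letter, and $D_A$ is its number of inversions.

By MacMahon's formula [25], the sum of $q^{\text{inversions}}$ over these words is
$$\frac{\prod_{i=1}^{rN}(1-q^i)}{\prod_{i=1}^N(1-q^i)^r}.$$
For $q=e^{-1/s}$ this is at most $e^{2rs}$, because
$$-\sum_{i\ge1}\ln(1-q^i)=\sum_{j\ge1}\frac1{j(e^{j/s}-1)}\le2s.$$
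There are at least $r^{rN}/(rN+1)^r$ such words. Since $N=O(ks)$, for large $k$ we obtain
$$\mathbb Ee^{-(D_A+D_B)/s}\le r^{-2rN}e^{4rs}(rN+1)^{2r}\le r^{-m_0+2ks}.\tag{7}$$

*The upper tail.* We have $w\ge1/s$ and $D\ge D_A+D_B$. So (7) gives, for every $D_0$,
$$\mathbb E\big[e^{-wD}\mathbf 1[D\ge D_0]\big]\le e^{-(w-1/s)D_0}\,r^{-m_0+2ks}.\tag{8}$$
Take $D_0=s^2(\Phi^*+\xi k)$ and divide by (6). This yields
$$\mathbb P[D\ge D_0]\le\exp\big(2ks\ln r+(3d+1)ks-\xi wks^2\big)\le e^{-ks}.$$

*The rulers line up.* Call the positions *aligned* if, for each ruler and each integer $0\le j\le r$, the number of its items in $[0,j)$ is within $N/2$ of $jN$. By Hoeffding's inequality, uniform positions fail to be aligned with probability at most $4re^{-N/(2r)}$.

Alignment depends only on the sorted positions of each ruler. For uniform positions it is therefore independent of $(D_A,D_B)$. Using $e^{-wD}\le e^{-(D_A+D_B)/s}$ with (6) and (7),
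$$\mathbb P[\text{not aligned}]\le4r\exp\big(2ks\ln r+3dwks^2-Lwks^2\big)\le4re^{-ks}.$$

*Aligned positions violate many arcs.* Assume that the positions are aligned and that $D<D_0$. Call an item of $A_j$ or $B_j$ a *stray* if it lies outside $[j-1,j+2)$.

A stray below $j-1$ precedes at least $N/2$ items of earlier blocks of its ruler. A stray at or above $j+2$ follows at least $N/2$ items of later blocks. So there are at most $4D/N\le s$ strays, and at most $s^2$ guard arcs touch a stray.

Call an arc *marked* if it is violated or is a guard arc touching a stray. At most $D+s^2$ arcs are marked. Guards that are not strays lie in their own zone. Hence an item of $X_v$ outside zone $t(v,z)$ has at least $\kappa_{v,z}s$ marked arcs to the guards of that zone.

For $a\in X_v$, let $z_a=1$ if $a$ lies in zone $t(v,1)$, and let $z_a=0$ otherwise. Consider
$$\Sigma=\sum_{u\to v}\ \sum_{a\in X_u,\,b\in X_v}\mathbf 1[(z_a,z_b)\ne(0,1)]+\sum_v\sum_{a\in X_v}\kappa_{v,1-z_a}s.$$
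We charge $\Sigma$ to distinct marked arcs.

- Each $a\in X_v$ lies outside zone $t(v,1-z_a)$. Its marked arcs for that zone pay for its term in the second sum.
- If $a$ lies in neither of its zones, it has a further $\kappa_{v,0}s\ge ds$ marked guard arcs. These pay for all terms of the first sum that involve $a$.
- Each remaining nonzero term of the first sum is a violated cluster arc, by (5).

Thus $\Sigma\le D+s^2$. On the other hand, $\Sigma/s^2$ is the expected value of $\Phi$ when each $z_v$ is copied from an independent uniform item of $X_v$. So $\Sigma\ge s^2\Phi^*$, which proves part 2.

*The normalizing constant.* For large $k$, part 2 shows that $D\ge s^2(\Phi^*-1)$ with probability at least $1/2$. Applying (8) at this threshold, together with (6), gives
$$0\le\ln(r^{m_0}Y)+ws^2\Phi^*\le(L-2)ks+ws^2+1.$$
An additive error of $ks$ in $\ln Y$ therefore leaves an error of at most $\xi k(L-1)/L+2$ in $\Phi^*$. This is at most $\xi k$ for large $k$. ∎

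**5.3 Realizing the digraph by voters** A tight bound requires the arcs to have large margins. The following construction goes back to Erdős and Moser [12].

LEMMA 5.1. *Let $P=r+2d+2$, and add any number of isolated items to $H$. There are $2P$ rankings for which $C_{ij}-C_{ji}=2$ on each arc $i\to j$, and $C_{ij}=C_{ji}$ on each pair not joined by an arc.*

*Proof.* A *packing* is a set of arcs $\bigcup_{l=1}^pU_l\times V_l$, where all the sets $U_l,V_l$ are disjoint. The ruler arcs split into $r$ packings and the guard arcs into two. The cluster arcs split into $2d$ packings, by greedy edge coloring of $G$.

For a packing, let $O$ be the set of remaining items. Order each set arbitrarily, and let a bar denote the reverse order. The two rankings
$$U_1V_1\cdots U_pV_p\,O\qquad\text{and}\qquad\bar O\,\bar U_p\bar V_p\cdots\bar U_1\bar V_1$$
agree exactly on the arcs of the packing. ∎

*Proof of Theorem 5.1.* Use Proposition 5.1 with $w_0=1$, set $c=1/(8PC^3)$, and take $k_0$ large. Since $\chi\ge k_0$, both $m$ and $n$ are large and $\gamma\le1/4$. Also $\min\{n,n/\lambda\}\ge\chi\ge4P$. Put
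$$h=\lfloor\min\{n,n/\lambda\}/(4P)\rfloor,\qquad w=2h\lambda/n.$$
Then $\min\{1,\lambda\}/(4P)\le w\le1$. The digraph $H$ for this $w$ has
$$m_0\le C^2k/w\le\frac1{2C}\min\{m,1/(\gamma\lambda)\}\tag{9}$$
items. Number them in topological order, and append $m-m_0$ isolated items.

The database consists of three groups:

- $h$ copies of each ranking from Lemma 5.1, using at most $n/2$ voters;
- $n_0$ copies of the identity ranking, where $\gamma n<n_0\le\gamma n+2$ and $n-n_0$ is even;
- pairs of mutually reversed rankings, for the remaining voters.

For $i<j$, we get $w_{ij}=w\,\mathbf 1[i\to j\text{ is an arc}]+n_0\lambda/n$. So the agreement is greater than $\gamma$.

Each isolated item interacts identically with all items of $H$. The order induced on the items of $H$ therefore has law proportional to $e^{-wD-(n_0\lambda/n)\mathrm{inv}}$, where $\mathrm{inv}$ counts its inversions. By (9),
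$$0\le(n_0\lambda/n)\,\mathrm{inv}\le\gamma\lambda m_0^2+2\epsilon\le ks/2+2.$$
Probabilities under this law exceed those under $\mu_H$ by a factor of at most $e^{ks/2+2}$. By Proposition 5.1, $D/s^2$ is within $\xi k$ of $\Phi^*$, except with probability $Ce^{2-ks/2}\le0.05$. This gives the required estimate of $\alpha(G)$. ∎

## 6 Consequences

Here a *sampler* is an algorithm whose output is within total variation distance $1/4$ of the target.

**6.1 Lower bounds** Theorem 5.1 turns a sampler into an algorithm for Gap Independent Set that succeeds with probability $0.7$. Lemma 2.3 then gives the following.

COROLLARY 6.1. *Restrict attention to databases with a strict, transitive majority relation.*

1. *Fix $a>0$ and $\epsilon\in(0,1]$. Unless* NP = RP, *there is no polynomial-time sampler for $\mu_{\mathrm T}$ when $n=\lceil m^{1+a}\rceil$.*
2. *Take any polynomial-time computable sequence of parameters $(m,n,\epsilon,\gamma)$, indexed by $k$, with $\chi=\Theta(k)$ and $\chi\ge\log^2(mn)$. Under ETH, no sampler for these parameters runs in time $\exp(O(\chi/\log^{C_0}\chi))$. Under Gap-ETH, none runs in time $\exp(o(\chi))$.*

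*Proof.* For part 1, apply Theorem 5.1 with $\gamma=0$, so that $\chi\ge\epsilon m^{\min\{a,1\}}$. For part 2, the reduction takes time $\mathrm{poly}(m,n)=\exp(O(\sqrt\chi))$, which is below both bounds. ∎

COROLLARY 6.2. *Fix a rational $q\in(0,1)$. For an acyclic digraph on $m$ vertices, let $D(\sigma)$ count the arcs violated by $\sigma$. For some $c_q>0$, it is NP-hard to approximate $\sum_\sigma q^{D(\sigma)}$ within a factor $e^{c_qm}$. Unless* NP = RP, *the distribution proportional to $q^{D(\sigma)}$ has no polynomial-time sampler.*

*Proof.* Apply Proposition 5.1 with $w=w_0=\ln(1/q)$. ∎

Both endpoints are easy. At $q=1$ the sum is $m!$, and at $q=0$ it counts linear extensions [11].

By Lemma 5.1, the same hardness holds for the posterior over the reference ranking of a Mallows model, with a uniform prior, any fixed dispersion in $(0,1)$, and a constant number of observations. In these instances, any topological sort of the strict majority relation is a posterior mode.

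**6.2 Upper bounds** Since $\chi\le2\epsilon n/(m-1)$, Theorem 4.1 gives quasi-polynomial time on every database with $\epsilon n\le m\,\mathrm{polylog}\,m$. This includes the sample size that Hay et al. show to be sufficient for constant error. By Corollary 6.1, under ETH this range cannot be extended to $\epsilon n=m^{1+a}$.

Since $\chi\le1/\gamma$, constant agreement gives time $\exp(\mathrm{polylog}\,m)\,\mathrm{poly}(n)$ at every signal. This covers data from a Mallows model with fixed dispersion $\phi<1$, the synthetic model of [16], once $n$ exceeds a suitable multiple of $\log m$. To see this, note that swapping an inverted pair removes at least one inversion. Each expected margin is therefore at least $\phi^*n$, where $\phi^*=(1-\phi)/(1+\phi)$. By Hoeffding's inequality, the database has agreement $\phi^*/2$ except with probability $m^2e^{-n(\phi^*)^2/8}$.

## 7 Related Work

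Hay et al. [16] proposed P-SAMPLE. Alabi et al. [1] and Hillebrand et al. [17] give polynomial-time private approximation algorithms with different output distributions. Our lower bound concerns the exponential mechanism and does not apply to those algorithms. For very large signal, hardness of sampling follows from hardness of the Kemeny optimum [10], but that argument needs majority cycles.

For positively biased permutations, Benjamini et al. [3] proved rapid mixing of adjacent transpositions with a uniform bias. Gheissari, Lee and Vigoda [14] allow arbitrary biases bounded away from zero, which here means $\gamma\lambda=\Omega(1)$. Greaves and Zhu [15] proved Fill's spectral gap conjecture for monotone biases. These results give polynomial time where they apply, which is better than Theorem 4.1.

The closest precursor of our lower bound is the slow-mixing example of Bhakta et al. [4]. The idea of setting the entropy of two interleaved chains against the bias is theirs. Their example obstructs one Markov chain and can be sampled by dynamic programming. We know of no earlier computational hardness result for sampling positively biased permutations.

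The upper bound combines several known ideas. Assigning dense instances in random order from a growing sample was used for optimization by Mathieu and Schudy [20]. Sparsifying an average by sampling is Maurey's method [23]. Austin [2] used single-site conditional entropies to study mean-field measures, and Chatterjee and Diaconis [6] related importance sampling to relative entropy. Braverman and Mossel [5] used dynamic programming over local rankings. Koehler, Lee and Risteski [19] sample Ising models with few outlying eigenvalues. Theorem 3.1 instead allows large domains and arbitrarily long chains of strongly coupled regions.

## 8 Conclusion

We studied the cost of sampling from the exponential mechanism for Kemeny aggregation. An easily computed optimum does not make sampling easy, because entropy alone can encode a hard problem. The worst-case cost is governed by $\chi$, which is small when the signal is moderate or the agreement is strong.

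Our sampler establishes the asymptotic complexity and is not intended for practical use. The bounds also leave a polylogarithmic gap in the exponent. In particular, we do not know whether polynomial time is possible for all databases at $\epsilon n=\Theta(m\log m)$, or for all signals at constant agreement.
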